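# Convergence of a non-monotone algorithm to local minimizers of generic problems on arbitrary domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-monotone algorithm; Arbitrary domains; Saddle points; Linear convergence; Orthogonal Procrustes problem

**Abstract.** The non-monotone algorithm of Francisco, Viloche Bazán and Weber Mendonça for minimization on a closed set is known to accumulate at stationary points. We study when it converges to a local minimizer, assuming a locally Lipschitz gradient, a bounded level set, uniform bounds on the model matrices and solvable subproblems. For every closed set and almost every linear perturbation of the objective, we prove that a randomized instance of the algorithm almost surely stops at or converges to a strong local minimizer, unless it stops at the initial point. The rate is R-linear if the averaging weights are bounded away from one. This instance solves its subproblems with a random relative error, and it takes monotone projected gradient steps with inherited stepsize on a set of iterations that may have density zero. No semialgebraicity, Clarke regularity, active manifold or Kurdyka–Łojasiewicz inequality is assumed. Examples show that the perturbation, the random error and the special iterations cannot simply be omitted.

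## 1. Introduction

Constraints on rank, sparsity or orthogonality produce feasible sets that are nonconvex and often singular. It is therefore useful to know what a method guarantees for the problem

$$\text{minimize } f(x)\quad\text{s.t. } x\in\Gamma, \tag{1}$$

when $\Gamma\subseteq\mathbb R^n$ is only known to be nonempty and closed. Here $f$ is continuously differentiable on an open convex set $\widehat\Gamma\supseteq\Gamma$.

Francisco, Viloche Bazán and Weber Mendonça [8] approach (1) by minimizing regularized quadratic models inexactly on $\Gamma$ and accepting steps by the averaged test of Zhang and Hager [23]. They assume a Lipschitz gradient, a bounded level set, uniform bounds on the matrices and averaging weights $\eta_k\le\eta_{max}<1$. Their main result [8, Theorem 7] states that accumulation points are Bouligand stationary, and that the iterates converge if the level set contains finitely many stationary points. The limit may be a saddle point or even a local maximizer.

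Both assertions have since been strengthened for related methods. Olikier and Waldspurger [17] prove that non-monotone projected gradient descent accumulates at Bouligand stationary points if the gradient is continuous, and at proximally stationary points if it is locally Lipschitz. See [10,12] for extensions. Convergence of the whole sequence, with rates, is obtained in [11,19] under the Kurdyka–Łojasiewicz (KL) inequality. These results still conclude only stationarity.

Results on convergence to minimizers require more structure. For smooth problems, saddle points are avoided through noise [18] or random initialization [13,16]. The nonsmooth results in [2,3] concern weakly convex functions whose saddle points lie on smooth active manifolds. The closest work we know is by Davis, Drusvyatskiy and Jiang [4]. They show that bounded runs of randomly perturbed projected subgradient and proximal gradient methods converge almost surely to local minimizers of generic Clarke regular semialgebraic problems. Their setting allows nonsmooth objectives, which we do not treat. It relies on the generic existence of active manifolds for semialgebraic data [5], and a general closed set need not contain any manifold of positive dimension.

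In this paper we obtain local minimizers with no condition on $\Gamma$ other than closedness. Put $f_v(x)=f(x)-\langle v,x\rangle$ and suppose that $\nabla f$ is locally Lipschitz. We find a Lebesgue null set $E$, depending only on $f$ and $\Gamma$, such that the following statements hold for the objective $f_v$, $v\notin E$, under Assumptions A1–A4 of Section 3.

- If $\eta_{max}<1$, every infinite run of the algorithm of [8] converges R-linearly (Lemma 5 and Theorem 9).
- A randomized instance of that algorithm almost surely stops at or converges to a strong local minimizer, unless it stops at the initial point (Theorem 10). Here $\eta_{max}=1$ is allowed.

The second statement is our main result. The instance uses the freedom left in [8] in two ways. It spends the permitted inexactness on a random error, and it reserves some blocks of iterations for monotone projected gradient steps. The blocks may have density zero, and the other iterations may use spectral stepsizes or variable metrics.

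The proof replaces the active manifold by a second-order expansion at a single point. We derive this expansion from Minty's parametrization [15] and Alexandrov's theorem. Related arguments give generalized second derivatives of convex functions [20] and curvatures of closed sets [9], and generic nondegeneracy for convex and lower-$C^2$ functions is studied in [6]. A pointwise expansion does not yield a stable manifold. We show that it does suffice to push the reference value of the acceptance test below the level of a saddle point, in a bounded number of steps and with probability bounded away from zero.

Section 2 states the algorithms and Section 3 contains their analysis. Section 4 gives three counterexamples and an application to the orthogonal Procrustes problem. Conclusions are drawn in Section 5.

As for notation, $g=\nabla f$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb S_n$ and $\mathbb S_n^+$ are the sets of symmetric and of symmetric positive definite matrices. A point $x\in\Gamma$ is *proximally stationary* (P-stationary) if, for some $\sigma\ge0$,

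$$\langle g(x),y-x\rangle+\frac\sigma2\|y-x\|^2\ge0\quad\text{for all }y\in\Gamma. \tag{2}$$

This implies Bouligand stationarity. The point is a *strong local minimizer* if there is $a>0$ such that $f(y)\ge f(x)+a\|y-x\|^2$ for all $y\in\Gamma$ near $x$.

## 2. Model algorithm

We first recall the method of [8].

**Algorithm 1.** Take $x_0\in\Gamma$, $\mu\in(0,1]$, $\delta\in(0,1)$, $0<\rho_a\le\rho_b\le\rho_c<\infty$, $1<\zeta_1\le\zeta_2<\infty$ and $\eta_{max}\in[0,1]$. Put $q_0=1$, $C_0=f(x_0)$ and $k=0$.

*Step 1.* Choose $\rho\in[\rho_a,\rho_c]$.

*Step 2.* Choose $A\in\mathbb S_n^+$ and $B\in\mathbb S_n$, with $B=\rho I$ if $\rho\ge\rho_b$. Put $M=B+\rho A$.

*Step 3.* Let $\bar x_k$ be a global minimizer on $\Gamma$ of

$$Q_k(x)=\langle g(x_k),x-x_k\rangle+\tfrac12\langle M(x-x_k),x-x_k\rangle, \tag{3}$$

and put $r=\sqrt{-Q_k(\bar x_k)}$. If $r=0$, stop.

*Step 4.* Find $x_k^+\in\Gamma$ with

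$$Q_k(x_k^+)\le-\mu r^2. \tag{4}$$

*Step 5.* Let $\Phi_k$ be the function (3) with $B$ in place of $M$, and test whether

$$f(x_k^+)\le C_k+\delta\Phi_k(x_k^+). \tag{5}$$

If not, replace $\rho$ by a number in $[\zeta_1\rho,\zeta_2\rho]$ and return to Step 2. Otherwise put $x_{k+1}=x_k^+$, $\rho_k=\rho$, $M_k=M$, $r_k=r$, choose $\eta_k\in[0,\eta_{max}]$, set

$$q_{k+1}=\eta_kq_k+1,\qquad C_{k+1}=\frac{\eta_kq_kC_k+f(x_{k+1})}{q_{k+1}}, \tag{6}$$

increase $k$ by one and return to Step 1.

One pass through Steps 2–5 is called a *trial*. The bound $\rho_c$ is implicit in [8], where all matrices $B$, including $\rho I$, are assumed uniformly bounded. If the algorithm stops, then $x_k$ satisfies (2) with $\sigma=\|M\|$.

For the randomized instance we fix in advance *blocks* $I_j=\{k_j,\dots,k_j+n_j\}$, $j\ge1$, with $k_1\ge1$, $k_{j+1}\ge k_j+n_j+2$ and $n_j\to\infty$. For example, $k_j=4^j$ and $n_j=j$ place only $O(\log^2k)$ of the first $k$ iterations in blocks.

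**Algorithm 2** *(Randomized version).* Run Algorithm 1 with $\mu<1$ and the following rules.

*R1.* Each time Step 4 is reached, draw $\omega$ uniformly from the unit ball, independently of the past. For $i=0,1,\dots$ compute a global solution of

$$\text{minimize } Q_k(x)-2^{-i}r\langle\omega,x\rangle\quad\text{s.t. }x\in\Gamma, \tag{7}$$

and take as $x_k^+$ the first one that satisfies (4).

*R2.* If $k\in I_j$, use $\eta_{k-1}=0$ and $A=I$. In Step 1 take $\rho=\max\{\rho_b,\|M_{k-1}\|\}$ if $k=k_j$, and $\rho=\rho_{k-1}$ otherwise.

All remaining choices, including the selection among minimizers, may be arbitrary measurable functions of the vectors already drawn.

Inside a block we have $C_k=f(x_k)$ and $M=2\rho I$. Rule R1 costs at least one additional subproblem per trial. Whenever $M=\sigma I$ with $\sigma>0$, that subproblem is the Euclidean projection of $x_k-(g(x_k)-2^{-i}r\omega)/\sigma$ onto $\Gamma$. Lemma 2 will show that every run of Algorithm 2 is a run of Algorithm 1, possibly with a larger $\rho_c$.

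## 3. Convergence analysis

We work under the following assumptions.

**A1.** The set $\Gamma^0=\{x\in\Gamma\mid f(x)\le f(x_0)\}$ is bounded.

**A2.** There are constants $\gamma,\widetilde M>0$ such that $\gamma I\preceq A\preceq\widetilde MI$ in every trial, and $\|B\|\le\widetilde M$ whenever $\rho<\rho_b$.

**A3.** The gradient $g$ is locally Lipschitz on $\widehat\Gamma$.

**A4.** The subproblems in Step 3 have solutions. For Algorithm 2 we require that $\Gamma$ be bounded or that every $M$ be positive definite.

Let $\Gamma^1$ be the set of points of $\Gamma$ within distance one of $\Gamma^0$, and let $L$ be a Lipschitz constant of $g$ on its compact convex hull. Then

$$|f(y)-f(x)-\langle g(x),y-x\rangle|\le\frac L2\|y-x\|^2\quad\text{for all }x,y\in\Gamma^1. \tag{8}$$

The first three lemmas apply to both algorithms. Lemmas 1 and 2 adapt the preparatory results of [8], and the first part of Lemma 3 parallels [17].

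**Lemma 1.** *Put $c_0=\delta\min\{\mu,\gamma\rho_a/2\}$. Every completed iteration satisfies*

$$c_0\big(r_k^2+\|x_{k+1}-x_k\|^2\big)\le C_k-f(x_{k+1})=q_{k+1}(C_k-C_{k+1}) \tag{9}$$

*and $f(x_{k+1})\le C_{k+1}\le C_k$. All iterates lie in $\Gamma^0$, and in an infinite run $C_k$ decreases to a finite limit $C_\infty$.*

**Proof.** By (4) and A2, every trial point satisfies

$$-\Phi_k(x_k^+)\ge\mu r^2+\tfrac12\gamma\rho_a\|x_k^+-x_k\|^2.$$

With (5) this gives the inequality in (9), and the equality is a rearrangement of (6). The rest follows because $C_{k+1}$ is a convex combination of $C_k$ and $f(x_{k+1})$, and $\Gamma^0$ is compact. □

**Lemma 2.** *All inner loops are finite. There are constants $\bar\rho\ge\rho_b$ and $\bar M$, independent of the run, such that $\rho\le\bar\rho$ and $\|M\|\le\bar M$ in every trial.*

**Proof.** In R1, the solutions $y_i$ of (7) exist and form a bounded sequence by A4. Hence

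$$Q_k(y_i)\le-r^2+2^{-i}r\|y_i-\bar x_k\|\le-\mu r^2$$

for large $i$.

Let $\hat\rho=\max\{\rho_b,L,2\max_{\Gamma^0}\|g\|\}$. If $\rho\ge\hat\rho$, then $B=\rho I$, and $\Phi_k(x_k^+)<0$ forces $\|x_k^+-x_k\|\le1$. By (8),

$$f(x_k^+)\le f(x_k)+\Phi_k(x_k^+)\le C_k+\delta\Phi_k(x_k^+),$$

so the trial is accepted. Thus backtracking is finite and never produces a value above $\zeta_2\hat\rho$.

Outside the blocks this gives $\rho\le\max\{\rho_c,\zeta_2\hat\rho\}$, and A2 then bounds $\|M\|$. Since $k_j-1$ lies in no block, the initial values of $\rho$ in the blocks are uniformly bounded. Within a block, $\rho$ never exceeds the larger of its initial value and $\zeta_2\hat\rho$. □

By the definition of $r$, every trial satisfies

$$\langle g(x_k),y-x_k\rangle+\frac{\|M\|}2\|y-x_k\|^2\ge-r^2\quad\text{for all }y\in\Gamma. \tag{10}$$

**Lemma 3.** *Suppose that $x_k\to x^*$ along an infinite index set $\mathcal N$ and that $f(x^*)=C_\infty$. Then $x^*$ satisfies (2) with $\sigma=\liminf_{k\in\mathcal N}\|M_{k-1}\|$. If $x^*$ is a strong local minimizer, the whole sequence converges to $x^*$.*

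**Proof.** Along $\mathcal N$ we have $C_{k-1}-f(x_k)\to0$. By (9), $r_{k-1}\to0$ and $x_{k-1}\to x^*$ along $\mathcal N$. The first claim follows by passing to the limit in (10) for the accepted trial of iteration $k-1$.

Now let $f(y)\ge f(x^*)+a\|y-x^*\|^2$ for $y\in\Gamma$ with $\|y-x^*\|\le\varepsilon$. If $\|x_{k+1}-x^*\|\le\varepsilon$, then (9) gives

$$a\|x_{k+1}-x^*\|^2+c_0\|x_{k+1}-x_k\|^2\le C_k-C_\infty.$$

Therefore $\|x_k-x^*\|\le(a^{-1/2}+c_0^{-1/2})(C_k-C_\infty)^{1/2}$. The right-hand side is at most $\varepsilon$ from some index $\bar k$ on. Backward induction from arbitrarily large elements of $\mathcal N$ proves this estimate for all $k\ge\bar k$. □

We next describe the local structure that takes the place of an active manifold. Given $x^*\in\Gamma$ and $t>0$, put

$$\Delta_t(h)=\frac{f(x^*+th)-f(x^*)}{t^2}\quad\text{if }x^*+th\in\Gamma,\qquad\Delta_t(h)=+\infty\quad\text{otherwise}.$$

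**Definition 1.** The point $x^*$ is *nondegenerate* if there are a subspace $T$ and an invertible self-adjoint map $H:T\to T$ with the following properties, where $\Theta(h)=\frac12\langle Hh,h\rangle$ on $T$ and $\Theta=+\infty$ off $T$.

- (N1) $\liminf_i\Delta_{t_i}(h_i)\ge\Theta(h)$ whenever $t_i\to0^+$ and $h_i\to h$.
- (N2) For every $h\in T$ and $t_i\to0^+$ there are $h_i\to h$ with $\Delta_{t_i}(h_i)\to\Theta(h)$.
- (N3) The restriction of $f$ to $x^*+T$ is twice differentiable at $x^*$.

If $H$ has a negative eigenvalue, we call $x^*$ a *nondegenerate saddle*.

Conditions (N1) and (N2) say that the second-order epi-derivative at $x^*$ is a generalized quadratic form; see [20] and [21, Chapter 13]. They require no second-order information at other points.

**Lemma 4.** *Let $x^*$ be nondegenerate.*

*(i) If $x^*$ is not a nondegenerate saddle, it is a strong local minimizer.*

*(ii) For each $K>0$ there are $\varepsilon\in(0,1]$ and $c\ge1$ with the following property. If $x\in\Gamma$, $\|x-x^*\|\le\varepsilon$, $r\ge0$ and*

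$$f(y)\ge f(x)-r^2-K\|y-x\|^2\quad\text{for all }y\in\Gamma\text{ with }\|y-x^*\|\le1, \tag{11}$$

*then*

$$\|x-x^*\|\le cr,\qquad f(x)-f(x^*)\le cr^2. \tag{12}$$

*Moreover, problem (1) has at most countably many nondegenerate points.*

**Proof.** Applying (N1) to unit vectors gives

$$\liminf_{y\to x^*,\ y\in\Gamma\setminus\{x^*\}}\frac{f(y)-f(x^*)}{\|y-x^*\|^2}\ge\min_{\|h\|=1}\Theta(h)>-\infty.$$

In case (i) the minimum is positive, possibly $+\infty$. This proves (i).

Suppose that no constants give the first estimate in (12). Then there are pairs $(y_i,s_i)$ that satisfy (11) in place of $(x,r)$, with $t_i=\|y_i-x^*\|\to0^+$ and $s_i/t_i\to0$. We may assume that $(y_i-x^*)/t_i$ tends to a unit vector $h$. For $d\in T$ take $d_i\to d$ as in (N2), put $y=x^*+t_id_i$ in (11), and divide by $t_i^2$. By (N1),

$$\Theta(d)+K\|d-h\|^2\ge\Theta(h)\quad\text{for all }d\in T.$$

Thus $h\in T$, and $h$ minimizes the left-hand side. This gives $Hh=0$, a contradiction. The second estimate in (12) follows from the first by taking $y=x^*$ in (11) and enlarging $c$.

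For a positive integer $K$, let $X_K$ be the set of $x\in\Gamma$ such that $f(y)\ge f(x)-K\|y-x\|^2$ for all $y\in\Gamma$ with $\|y-x\|\le2$. By the first display and the continuity of $f$, each nondegenerate point lies in some $X_K$. By (ii) with $r=0$, it is isolated in that set. A subset of $\mathbb R^n$ has at most countably many isolated points. □

The next proof uses two classical facts. The first is the theorem of Alexandrov and Mignot [1,21]: if $u:\mathbb R^n\to\mathbb R$ is convex, then for almost every $z$ it is differentiable at $z$ and there is a positive semidefinite $S\in\mathbb S_n$ with

$$u(z+w)=u(z)+\langle\nabla u(z),w\rangle+\tfrac12\langle Sw,w\rangle+o(\|w\|^2),$$

$$\sup_{p\in\partial u(z+w)}\|p-\nabla u(z)-Sw\|=o(\|w\|).$$

The second concerns Lipschitz maps from a subset of $\mathbb R^n$ to $\mathbb R^n$ [7]. Such a map has a Lipschitz extension to $\mathbb R^n$. The extension is differentiable almost everywhere and maps null sets to null sets. By the area formula, it also maps the set where its derivative is singular to a null set.

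**Lemma 5.** *Assume only A3. There is a null set $E\subset\mathbb R^n$ such that, for $v\notin E$, every P-stationary point of $f_v$ on $\Gamma$ is nondegenerate for $f_v$.*

**Proof.** Fix positive integers $R,K$ such that $\Gamma_R=\{y\in\Gamma\mid\|y\|\le R\}$ is nonempty. Consider the pairs $(x,v)\in\Gamma_R\times\mathbb R^n$ with

$$f_v(y)\ge f_v(x)-\frac K2\|y-x\|^2\quad\text{for all }y\in\Gamma_R, \tag{13}$$

and let $Z$ be the set of the corresponding vectors $z=v+2Kx$. This set is closed. Adding (13) for two pairs gives $\langle v-v',x-x'\rangle\ge-K\|x-x'\|^2$, that is,

$$\langle z-z',x-x'\rangle\ge K\|x-x'\|^2.$$

Hence $x=\chi(z)$, $v=\nu(z)=z-2K\chi(z)$ and $\psi(z)=g(\chi(z))$ are well-defined Lipschitz functions on $Z$. Extend $\nu$ and $\psi$ to Lipschitz maps on $\mathbb R^n$. The function

$$u(z)=\max_{y\in\Gamma_R}\{\langle z,y\rangle-f(y)-K\|y\|^2\}$$

is finite and convex, and every maximizer belongs to $\partial u(z)$. By (13), $\chi(z)$ is a maximizer when $z\in Z$.

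Almost every $z\in Z$ is a density point of $Z$ at which $u$ has the two expansions above and $\nu,\psi$ are differentiable. At such a point $\nu'(z)=I-2KS$. Call such a point *good* if this matrix is also invertible. The image under $\nu$ of the points of $Z$ that are not good is null. Let $E$ be the union of these images over all $R$ and $K$.

Let $v\notin E$ and let $x^*$ be P-stationary for $f_v$. Choose $R>\|x^*\|$. By (2) and the Lipschitz continuity of $g$ on the convex hull of $\Gamma_R$, the pair $(x^*,v)$ satisfies (13) for some $K$. Then $z=v+2Kx^*$ is good and $\nabla u(z)=x^*$. Put

$$T=\operatorname{range}S,\qquad S_T=S|_T,\qquad H=S_T^{-1}-2KI.$$

The map $H$ is invertible on $T$ because $I-2KS$ is invertible.

Define $\Lambda(h)=f_v(x^*+h)-f_v(x^*)+K\|h\|^2$ if $x^*+h\in\Gamma_R$, and $\Lambda(h)=+\infty$ otherwise. Then

$$\max_h\{\langle w,h\rangle-\Lambda(h)\}=u(z+w)-u(z)-\langle w,x^*\rangle=\tfrac12\langle Sw,w\rangle+o(\|w\|^2), \tag{14}$$

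and every maximizer equals $Sw+o(\|w\|)$. When $th$ is small, $\Lambda(th)/t^2=\Delta_t(h)+K\|h\|^2$, with $\Delta_t$ formed from $f_v$.

Let $t_i\to0^+$ and $h_i\to h$. Using (14) at $t_iw$ gives

$$\liminf_i\Delta_{t_i}(h_i)+K\|h\|^2\ge\langle w,h\rangle-\tfrac12\langle Sw,w\rangle.$$

The supremum over $w$ is $\frac12\langle S_T^{-1}h,h\rangle$ for $h\in T$ and $+\infty$ otherwise. This is (N1).

For $h\in T$, take $w=S_T^{-1}h$ and let $t_ih_i$ be a maximizer in (14) at $t_iw$. Then $h_i\to h$ and $\Lambda(t_ih_i)/t_i^2\to\frac12\langle S_T^{-1}h,h\rangle$. This is (N2).

Finally, let $h\to0$ in $T$. Since $z$ is a density point, there are $w'=S_T^{-1}h+o(\|h\|)$ with $z+w'\in Z$. Then $\chi(z+w')=x^*+h+o(\|h\|)$, and A3 gives

$$g(x^*+h)=\psi(z+w')+o(\|h\|)=g(x^*)+\psi'(z)S_T^{-1}h+o(\|h\|).$$

This implies (N3). □

We now linearize one perturbed projected gradient step. Let $x^*\in\Gamma^0$ be nondegenerate and P-stationary, and let $\sigma^*$ be the least $\sigma\ge0$ for which (2) holds at $x^*$. Let $\Pi$ be the orthogonal projector onto $T$, let $G:T\to T$ be the self-adjoint Hessian given by (N3), and put $W=H-G$. The map $W$ represents the curvature of $\Gamma$.

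**Lemma 6.** *Let $\sigma^*<\sigma'\le\sigma''$. Then $W+\sigma'I$ is positive definite on $T$. Moreover, there is $c\ge1$ such that for every $\tau>0$ the following holds with some $\varepsilon>0$. Let $x\in\Gamma$, $\|x-x^*\|\le\varepsilon$, $\sigma\in[\sigma',\sigma'']$ and $\|\omega\|\le1$. Put*

$$Q(y)=\langle g(x),y-x\rangle+\frac\sigma2\|y-x\|^2,\qquad r=\sqrt{-\min\nolimits_\Gamma Q}.$$

*If $r>0$ and $x^+$ minimizes $Q-r\langle\omega,\cdot\rangle$ on $\Gamma$, then*

$$\|x-x^*\|\le cr,\qquad\|x^+-x^*\|\le cr,\qquad f(x)-f(x^*)\le cr^2, \tag{15}$$

$$\big\|(W+\sigma I)\Pi(x^+-x)+H\Pi(x-x^*)-r\Pi\omega\big\|\le\tau r. \tag{16}$$

**Proof.** Write $g^*=g(x^*)$. Put $\Delta_t^0(h)=\langle g^*,h\rangle/t$ if $x^*+th\in\Gamma$, and $\Delta_t^0(h)=+\infty$ otherwise. By A3, the remainders

$$h\mapsto t^{-2}\big(f(x^*+th)-f(x^*)-t\langle g^*,h\rangle\big)$$

are bounded and Lipschitz on each bounded set, uniformly for small $t$. By (N3), they converge on $T$ to $\frac12\langle Gh,h\rangle$. Hence (N1) and (N2) hold for $\Delta^0_t$ with $W$ in place of $H$. Since $\Delta_t^0(h)\ge-\frac{\sigma^*}2\|h\|^2$ by (2), we obtain $W+\sigma^*I\succeq0$. This proves the first claim.

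Up to an additive constant, the function minimized by $x^+$ is

$$\langle g^*,y-x^*\rangle+\frac\sigma2\|y-x^*\|^2-\langle b,y-x^*\rangle,\qquad b=\sigma(x-x^*)-g(x)+g^*+r\omega. \tag{17}$$

Comparing with $y=x^*$ and using (2) gives $\|x^+-x^*\|\le2\|b\|/(\sigma'-\sigma^*)$. For $\omega=0$ this shows that the minimizers of $Q$ tend to $x^*$ as $x\to x^*$. Thus $r\to0$, uniformly in $\sigma$.

By (8), inequality (11) holds with $K=(L+\sigma'')/2$. Lemma 4 gives the first and third estimates in (15). Hence $\|b\|=O(r)$, which gives the second.

Suppose that (16) fails for some $\tau$ along a sequence of data with $x\to x^*$. By (15), we may assume that

$$\sigma\to\hat\sigma,\quad\omega\to\hat\omega,\quad\frac{x-x^*}r\to h,\quad\frac{x^+-x^*}r\to h^+,\quad\frac br\to\hat b.$$

The third estimate in (15) and (N1) show that $h\in T$. By A3 and (N3), $\Pi\hat b=\hat\sigma h-Gh+\Pi\hat\omega$. By (17), the vector $(x^+-x^*)/r$ minimizes

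$$\Delta_r^0(d)+\frac\sigma2\|d\|^2-\langle b/r,d\rangle.$$

Compare its value with the values along the sequences supplied by (N2) for $\Delta^0_t$, and apply (N1) for $\Delta^0_t$. It follows that $h^+\in T$ and that $h^+$ minimizes $\frac12\langle(W+\hat\sigma I)d,d\rangle-\langle\hat b,d\rangle$ on $T$. Therefore

$$(W+\hat\sigma I)(h^+-h)=-Hh+\Pi\hat\omega.$$

The left-hand side of (16), divided by $r$, thus tends to zero. This is a contradiction. □

The next two lemmas exclude saddles. Following an unstable linear functional under noise is an idea of Pemantle [18]. Freezing the stepsize of a line search in order to avoid saddles appears in [16] for smooth problems.

**Lemma 7.** *In Algorithm 2, almost surely no iterate $x_k$ with $k\ge1$ is a nondegenerate saddle.*

**Proof.** Fix such a saddle $x^*$, a nonzero $d\in T$, a trial and an integer $i\ge0$. By (N2), both $d$ and $-d$ are tangent to $\Gamma$ at $x^*$. If $x^*$ solves (7), then

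$$\langle\nabla Q_k(x^*)-2^{-i}r\omega,d\rangle=0.$$

The function $Q_k$ and the number $r>0$ are determined before $\omega$ is drawn, so this equation has probability zero. There are countably many trials and integers $i$, and by Lemma 4 there are countably many such saddles. □

**Lemma 8.** *With probability zero, Algorithm 2 has an infinite run in which a nondegenerate saddle is an accumulation point of $\{x_{k_j}\}_j$.*

**Proof.** We have $f(x_{k_j})=C_{k_j}$. Hence every accumulation point of this subsequence has value $C_\infty$, and it is P-stationary by Lemma 3. By countability, it suffices to treat one fixed P-stationary nondegenerate saddle $x^*\in\Gamma^0$. Put

$$f^*=f(x^*),\qquad\sigma'=\sigma^*+\rho_b/2,\qquad\sigma''=\max\{\sigma',2\bar\rho\}.$$

Take $c$ from Lemma 6, put $\theta=(1-\mu)/(2c)$, and take $\varepsilon$ from that lemma for $\tau=\theta/4$.

*Favorable iterations.* For $\sigma\in[\sigma',\sigma'']$, the map $W+\sigma I$ is positive definite, while $H$ has a negative eigenvalue. By the law of inertia there are a unit vector $d_\sigma\in T$ and $\lambda_\sigma>0$ with

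$$Hd_\sigma=-\lambda_\sigma(W+\sigma I)d_\sigma.$$

These conditions are semialgebraic, so $d_\sigma$ can be chosen as a Borel function of $\sigma$. Put $\ell_\sigma(x)=\langle(W+\sigma I)d_\sigma,x-x^*\rangle$.

For $k$ in a block, let $\sigma_kI$ and $\omega_k$ be the matrix $M$ and the random vector of the first trial. Let $a_k=d_{\sigma_k}$ if $\ell_{\sigma_k}(x_k)\ge0$, and $a_k=-d_{\sigma_k}$ otherwise. If $\sigma_k\notin[\sigma',\sigma'']$ or the run has stopped, let $a_k$ be a fixed unit vector, and in the latter case draw a dummy $\omega_k$. Call iteration $k$ *favorable* if

$$\|\omega_k\|\le\theta\quad\text{and}\quad\langle a_k,\omega_k\rangle\ge\theta/2.$$

Given the past, this event has a probability $p>0$ that depends only on $\theta$ and $n$.

*A deterministic claim.* There is an integer $N\ge2$ such that no run has indices $m,\dots,m+N$ in one block with both of the following properties:

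- (a) iterations $m,\dots,m+N-1$ are favorable, accept their first trial, and have the same $\sigma_k=\sigma\in[\sigma',\sigma'']$;
- (b) $\|x_k-x^*\|\le\varepsilon$ and $f(x_k)\ge f^*$ for $m\le k\le m+N$.

To prove this, assume (a) and (b), and let $m\le k<m+N$. Let $y$ be the computed solution of (7) for $i=0$. Estimate (15), used with $\omega=\omega_k$ and with $\omega=0$, gives $\|y-\bar x_k\|\le2cr_k$. Hence

$$Q_k(y)\le-r_k^2+2c\theta r_k^2=-\mu r_k^2,$$

so $x_{k+1}=y$. Taking the inner product with $d_\sigma$ in (16) yields

$$\big|\ell_\sigma(x_{k+1})-(1+\lambda_\sigma)\ell_\sigma(x_k)-r_k\langle d_\sigma,\omega_k\rangle\big|\le\theta r_k/4.$$

Because the iteration is favorable,

$$|\ell_\sigma(x_{k+1})|\ge|\ell_\sigma(x_k)|+\theta r_k/4. \tag{18}$$

By (15), we also have $|\ell_\sigma(x_k)|\le c_1r_k$, where $c_1=c(\|W\|+\sigma'')$. Combining this with (18) gives

$$c_1r_{m+N-1}\ge|\ell_\sigma(x_{m+N-1})|\ge\Big(1+\frac\theta{4c_1}\Big)^{N-2}\frac\theta4\,r_m.$$

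On the other hand, $f(x_k)=C_k$ is nonincreasing in the block. By (9), (b) and (15),

$$c_0r_{m+N-1}^2\le f(x_m)-f^*\le cr_m^2.$$

Since $r_m>0$, the last two displays bound $N$ by a constant independent of the run. This proves the claim.

*Conclusion.* Within a block, $\rho$ is nondecreasing, stays in $[\rho_b,\bar\rho]$, and grows by a factor of at least $\zeta_1$ at each rejection. Hence a fixed integer $J$ bounds the number of rejections in any block. Put $N'=(J+1)N$ and choose $\varepsilon'>0$ so small that

$$\varepsilon'+N'\sqrt{|f(x)-f^*|/c_0}\le\varepsilon\quad\text{whenever }x\in\Gamma,\ \|x-x^*\|\le\varepsilon'.$$

Consider only $j$ so large that $n_j\ge N'$. Let $\mathcal E_j$ be the event that iteration $k_j$ is reached with $\|x_{k_j}-x^*\|\le\varepsilon'$ and $\sigma_{k_j}\ge\sigma'$. Let $\mathcal G_j$ be the event that $\mathcal E_j$ occurs and the first $N'$ iterations of $I_j$ are favorable. Given the history before iteration $k_j$, the probability of $\mathcal G_j$ is $p^{N'}\mathbf 1_{\mathcal E_j}$.

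Lévy's extension of the Borel–Cantelli lemma [22, Section 12.15] states that, almost surely, adapted events occur infinitely often if the sum of their conditional probabilities diverges. Thus, almost surely, if infinitely many $\mathcal E_j$ occur, so do infinitely many $\mathcal G_j$.

Now take an infinite run in which $x^*$ is an accumulation point of $\{x_{k_j}\}$. By R2, $\sigma_{k_j}\ge\|M_{k_j-1}\|+\rho_b$. Lemma 3 therefore shows that infinitely many $\mathcal E_j$ occur.

Suppose that some $\mathcal G_j$ occurs in this run. Since $C_\infty=f^*$, we have $f^*\le f(x_k)\le f(x_{k_j})$ on $I_j$. By (9) and the choice of $\varepsilon'$, the points $x_{k_j},\dots,x_{k_j+N'}$ lie within $\varepsilon$ of $x^*$. Split the first $N'$ iterations of the block into $J+1$ consecutive groups of length $N$. One group contains no rejection. By R2 it satisfies (a) and (b), contrary to the claim.

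In such a run, infinitely many $\mathcal E_j$ occur and no $\mathcal G_j$ occurs. These runs have probability zero. □

We first record the consequence for arbitrary runs. The passage from an error bound to a linear rate follows the pattern of Luo and Tseng [14].

**Theorem 9.** *Assume A1–A4 and $\eta_{max}<1$, and consider an infinite run of Algorithm 1 or 2. Every accumulation point is P-stationary. If one accumulation point $x^*$ is nondegenerate, there are $\kappa>0$ and $\beta\in(0,1)$ such that $\|x_k-x^*\|\le\kappa\beta^k$ for all $k$.*

**Proof.** By (6), $q_k\le\bar q=1/(1-\eta_{max})$. Thus (9) gives $r_k\to0$, $\|x_{k+1}-x_k\|\to0$ and $f(x_k)\to C_\infty$. Lemma 3 proves the first assertion.

By (8) and (10), Lemma 4(ii) applies with $K=(L+\bar M)/2$ to every pair $(x_k,r_k)$ with $\|x_k-x^*\|\le\varepsilon$. For large such $k$,

$$\|x_{k+1}-x^*\|\le cr_k+\|x_{k+1}-x_k\|\le\varepsilon.$$

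Hence (12) holds for all large $k$. Put $e_k=C_k-f(x^*)\ge0$. By (9) and (12), for all large $k$,

$$e_{k+1}\le e_k\le\big(C_{k-1}-f(x_k)\big)+cr_k^2\le c_2(e_{k-1}-e_{k+1}),$$

where $c_2=\bar q\max\{1,c/c_0\}$. Therefore $e_{k+1}\le\frac{c_2}{1+c_2}e_{k-1}$. Finally, $\|x_k-x^*\|^2\le c^2r_k^2\le c^2\bar q\,e_k/c_0$ for large $k$. □

We can now prove the main result.

**Theorem 10.** *Let $\Gamma$ be any nonempty closed set and let $f$ satisfy A3.*

*(i) Assume A1, A2 and A4, and suppose that every P-stationary point in $\Gamma^0$ is nondegenerate. Let $\eta_{max}\in[0,1]$. Unless Algorithm 2 stops at $x_0$, it almost surely stops at or converges to a strong local minimizer of (1). If $\eta_{max}<1$, the convergence is R-linear.*

*(ii) There is a null set $E$, depending only on $f$ and $\Gamma$, such that the conclusion of (i) holds for the objective $f_v$ whenever $v\notin E$ and A1, A2 and A4 hold for that objective.*

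**Proof.** If the algorithm stops at $x_k$ with $k\ge1$, then $x_k\in\Gamma^0$ is P-stationary and hence nondegenerate. By Lemmas 7 and 4, it is almost surely a strong local minimizer.

If the run is infinite, let $x^*\in\Gamma^0$ be an accumulation point of $\{x_{k_j}\}$. Then $f(x^*)=C_\infty$, so $x^*$ is P-stationary by Lemma 3 and hence nondegenerate. By Lemmas 8 and 4, it is almost surely a strong local minimizer. Lemma 3 now gives $x_k\to x^*$, and Theorem 9 gives the rate. This proves (i).

Part (ii) follows from (i) and Lemma 5. □

**Remark 1.** For a fixed $x_0$, the exception in Theorem 10 disappears for almost every $v$. Indeed, suppose that $x_0$ is a nondegenerate saddle for some perturbation. Then $\pm d$ are tangent to $\Gamma$ at $x_0$ for some $d\ne0$. Every $v$ for which $x_0$ is stationary therefore lies in the hyperplane $\langle g(x_0)-v,d\rangle=0$.

**Remark 2.** Generic problems on closed sets need not satisfy the KL inequality. Let $\Gamma\subset\mathbb R$ be a Cantor set of positive measure, let $f(x)=x^2/2$, and let $v$ be a density point of $\Gamma$. The minimizer $x^*=v$ of $f_v$ is nondegenerate with $T=\mathbb R$. However, the limiting normal cone equals $\mathbb R$ at every point of $\Gamma$. All feasible points are thus critical in the limiting sense, and the KL inequality fails at $x^*$. Likewise, $f(x)=-x^2/2$ has nondegenerate saddles for a set of $v$ of positive measure, although $\Gamma$ contains no interval.

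## 4. Examples

Each of the following examples removes one ingredient of Theorem 10. In all three, $f$ is a polynomial and $\Gamma$ is compact and semialgebraic.

**Example 1** *(No perturbation).* Let $\Gamma=\{(a,b)\in[-1,1]^2\mid ab=0\}$, $f(a,b)=(a^2-b^2)/2$ and $x_0=(1,0)$. Run Algorithm 2 with $A=I$ and $\rho_a=\rho_b=2$, so that $M=\sigma I$ with $\sigma\ge4$.

At $x_k=(a,0)$ with $a>0$, every $y\in\Gamma$ with $Q_k(y)<0$ has the form $(a',0)$ with $a/2<a'<a$. The iterates therefore converge, and their limit is P-stationary by Lemma 3. The limit must be the origin, which is not a local minimizer. Hence the set $E$ cannot in general be empty.

**Example 2** *(No random error).* Let $n\ge2$, $\Gamma=\{x\mid\|x\|\in\{0,1,2\}\}$ and $f(x)=\phi(\|x\|)$, where $\phi$ is an even polynomial with

$$\phi(0)=\phi(1)=0,\qquad\phi'(1)=13,\qquad\phi(2)=-50,\qquad\phi'(2)=-3.$$

Let $2<\|v\|<3$ and $e=v/\|v\|$. Apply Algorithm 1 to $f_v$ with $x_0=0$, $A=I$, $\rho_a=\rho_b=1$, $\rho_c=2$ and $x_k^+=\bar x_k$. Each first trial has $M=\sigma I$ with $\sigma\in[2,4]$.

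Since $\|v\|/\sigma\in(1/2,3/2)$, the first trial point is $e$. The gradient at $e$ is $(13-\|v\|)e$, so the next trial point is $-2e$. Both steps satisfy

$$f_v(x_k^+)-f_v(x_k)\le\langle\nabla f_v(x_k),x_k^+-x_k\rangle\le\Phi_k(x_k^+)<0$$

and are accepted. At $-2e$ the gradient is $(3-\|v\|)e$, and the algorithm stops. This point is a strict local maximizer of $f_v$ on $\Gamma$.

The failure occurs for an open set of $v$ and for all stepsizes in the stated range, whether or not they are random. Blocks that start after iteration 2 do not affect it.

**Example 3** *(No blocks).* Let $\Gamma$ be the closed disc of radius 2 about the origin, let $f$ and $x_0$ be as in Example 1, and let $\|v\|\le1/10$. Write $(a,b)$ for coordinates centered at the interior saddle of $f_v$. Then $x_0$ lies in the cone $a>0$, $|b|\le a/4$.

At a point of this cone put $t=b/a$, and choose $\rho=1<\rho_b$ and

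$$B=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A=\begin{pmatrix}1+8t^2&-4t\\-4t&2\end{pmatrix}.$$

Here $\det A=2$, $\det M\ge3/2$, and both traces lie in $[3,7/2]$. Thus A2 holds and $M\succeq\frac37I$. A direct computation gives $\bar x_k=(a/2,0)$ and $0<r^2\le a^2/4$.

If $\mu\ge0.995$, every point satisfying (4) obeys

$$\|x_k^+-\bar x_k\|^2\le\tfrac76(1-\mu)a^2\le(a/10)^2.$$

It therefore lies in the cone and has first coordinate at most $0.6a$. It is accepted because $\Phi_k=f_v-f_v(x_k)$. Under R1 alone, the iterates thus converge to the saddle for every outcome of the random vectors.

### 4.1. Application to the orthogonal Procrustes problem

In least squares problems, the linear perturbation is already part of the data. Let $\mathsf A\in\mathbb R^{m\times m}$ and $\mathsf B\in\mathbb R^{m\times p}$, and consider

$$\text{minimize }\|\mathsf AX-\mathsf B\|_F^2\quad\text{s.t. }X\in\Gamma, \tag{19}$$

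where $\Gamma$ is a nonempty closed subset of $\{X\in\mathbb R^{m\times p}\mid X^TX=I\}$. The full set gives the problem studied in [8]. Proper subsets can express additional sign or sparsity constraints.

**Corollary 11.** *Let $\mathsf A$ be invertible and assume A2. For almost every $\mathsf B$ and every feasible initial point, Algorithm 2 applied to (19) either stops at the initial point or, almost surely, stops at or converges to a strong local minimizer. The convergence is R-linear if $\eta_{max}<1$.*

**Proof.** Up to a constant, the objective is $f_v$ with $f(X)=\|\mathsf AX\|_F^2$ and $v=2\mathsf A^T\mathsf B$. The map $\mathsf B\mapsto v$ is a linear isomorphism, so the preimage of $E$ is null. Assumptions A1 and A4 hold because $\Gamma$ is compact. Theorem 10 applies. □

## 5. Conclusions

Under A1–A4 and for almost every linear perturbation, a randomized instance of the algorithm of [8] that leaves its initial point almost surely finds a strong local minimizer on any closed set. The rate is R-linear when $\eta_{max}<1$. For such problems, this strengthens the conclusion of [8, Theorem 7] from stationarity to local minimality and removes its hypothesis of finitely many stationary points.

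The examples show that the same conclusion cannot hold for every problem or for every run of the original algorithm. Our results are asymptotic: their constants depend on the problem, and we give no bound on the number of iterations needed to reach a neighborhood of a minimizer.
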